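# Lower semicontinuity of the inverse optimal set mapping in convex semi-infinite optimization: the size of the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract** For canonically perturbed convex semi-infinite programs in $\mathbb R^n$ with a compact metric index set, we study the mapping that assigns to each point the parameters for which it is optimal. Cánovas, Hantoute, López and Parra observed that this mapping need not be lower semicontinuous. We ask how large the set of exceptional points can be. If only parameters satisfying the Slater condition are considered, it is an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces, and for $n\ge2$ every such set occurs. If all parameters are considered, it is Lebesgue null for finitely many constraints and meager for differentiable data. However, for $n\ge 2$ and countably many constraints it can have full measure with $C^\infty$ data, and with nonsmooth data it can be residual as well. We also show that two local slope formulas for the regularity modulus, stated by the same authors under metric regularity alone, can fail, and that they hold under the additional assumption of lower semicontinuity.

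**Keywords** Convex semi-infinite programming · Inverse optimal set mapping · Lower semicontinuity · Lipschitz hypersurface · Nikodym set

**Mathematics Subject Classification** 90C34 · 49J53 · 90C25 · 90C31 · 28A75

## 1 Introduction

Stability theory in optimization mostly asks how solutions react to changes in the data. For canonically perturbed convex problems see, for instance, [1–4, 7]. This paper concerns the reverse dependence. If a point solves a problem, do all nearby points solve nearby problems? In other words, does a small error in the solution imply a small backward error? Related concerns arise in inverse optimization [12].

We work with the family of problems, in $\mathbb R^n$,
$$P(c,b):\quad \operatorname{Inf}\ f(x)+\langle c,x\rangle\quad\text{s.t. } g_t(x)\le b_t,\ t\in T. \tag{1}$$
Here $T$ is a compact metric space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex, and $g(x):=(g_t(x))_{t\in T}$ belongs to $C(T,\mathbb R)$ for every $x$. The parameter $p=(c,b)$ ranges over $\mathbb R^n\times C(T,\mathbb R)$, normed by $\max\{\|c\|,\|b\|_\infty\}$. We write $\mathcal F(b)$ for the feasible set, $\mathcal F^*(c,b)$ for the optimal set, and
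$$\mathcal G^*(x):=\{(c,b)\mid x\in\mathcal F^*(c,b)\}.$$

Cánovas, Hantoute, López and Parra [2] expressed the Lipschitz modulus of $\mathcal F^*$ through the distance functions to a truncation of $\mathcal G^*$. They proved that these functions are lower semicontinuous. Their Example 2 shows that the functions can be discontinuous, and that $\mathcal G^*$ can fail to be lower semicontinuous, at a kink of a constraint. Our question is the following.

> *How large can the set of points be at which $\mathcal G^*$ is not lower semicontinuous?*

For the truncated mapping, [2, Thm. 2] and a Baire category argument give a meager set (compare [11, Thm. 5.55]). This says nothing about measure, and it does not apply to $\mathcal G^*$ itself, whose graph need not be closed [2, Example 1]. The generic continuity theorem of Daniilidis and Pang [5] requires tame data. Zajíček's theorem [14] covers the kinks of one convex function by countably many d.c. hypersurfaces, but the kinks of uncountably many constraints may fill an open set. We know of no earlier work on the question.

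The answer depends sharply on the Slater condition.

- If only Slater parameters are counted, the exceptional sets are, for $n\ge2$, exactly the $F_\sigma$ sets covered by countably many Lipschitz hypersurfaces (Theorem 2).
- If all parameters are counted, the exceptional set is null when $T$ is finite and meager when the data are differentiable (Theorem 3).
- For $n\ge2$ and countable $T$, it can have full measure with $C^\infty$ data. With nonsmooth data, its complement can be both null and meager (Theorem 4).

Several ideas are borrowed. Theorem 2 is modeled on Pavlica's description [9] of the nondifferentiability sets of convex functions, and it uses a cone argument familiar from monotone operators [13]. The cutting of triangles in Sect. 5 is of the kind used to construct Nikodym sets [8]. The added difficulty here is to build convex constraints compatible with it. Proposition 3 uses Baire's theorem in the way Zamfirescu [15] did for nearest point mappings.

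The paper is organized as follows. Section 2 collects the background. Section 3 characterizes lower semicontinuity through directional derivatives at the given point. Sections 4 and 5 study the exceptional set with and without the Slater condition. Section 6 applies the results to the modulus formulas of [2], two of which need an additional hypothesis.

## 2 Preliminaries

We denote by $|\cdot|$ the Euclidean norm, by $B_\delta(x)$ and $\overline B_\delta(x)$ the open and closed balls, and by meas the Lebesgue measure. Lower semicontinuity does not depend on the norm chosen in $\mathbb R^n$, so the proofs in Sects. 3–5 use the Euclidean one. A *Lipschitz hypersurface* is a set $\{z+\psi(z)\nu\mid z\in\nu^\perp\}$ with $|\nu|=1$ and $\psi:\nu^\perp\to\mathbb R$ Lipschitz.

For a convex $h:\mathbb R^n\to\mathbb R$, the directional derivative $h'(x;e)=\max_{u\in\partial h(x)}\langle u,e\rangle$ is upper semicontinuous in $(x,e)$ [10, Cor. 24.5.1], and $h(x+e)\ge h(x)+h'(x;e)$. The mapping $g:\mathbb R^n\to C(T,\mathbb R)$ is locally Lipschitz [10, Thm. 10.6].

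For $x\in\mathcal F(b)$, put $T_b(x):=\{t\mid g_t(x)=b_t\}$. We say that $b$ satisfies the *Slater constraint qualification* (SCQ) if some $x^0$ has $g_t(x^0)<b_t$ for all $t$. Conical convex hulls always contain the origin.

**Lemma 1** (see [2, Lem. 1]) *Let $x\in\mathcal F(b)$. The KKT condition*
$$0\in c+\partial f(x)+\operatorname{cone}\bigcup\nolimits_{t\in T_b(x)}\partial g_t(x)$$
*implies $x\in\mathcal F^*(c,b)$. Under SCQ it is also necessary.*

Given $x^0\in\mathbb R^n$ and $\rho>0$, the truncation introduced in [2] is
$$V:=\{(c,b)\mid b_t\ge g_t(x^0)+\rho\ \text{ for all }t\},\qquad \mathcal G_V^*(x):=\mathcal G^*(x)\cap V,$$
and the associated distance functions are $f_p(x):=d(p,\mathcal G^*_V(x))$, $p\in V$. We call $V$ *rational* if $x^0$ and $\rho$ are rational. All parameters in $V$ satisfy SCQ. Conversely, every parameter satisfying SCQ is interior to a rational $V$.

**Proposition 1** [2, Thm. 2] *The graph of $\mathcal G_V^*$ is closed, and each $f_p$, $p\in V$, is finite and lower semicontinuous.*

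**Definition 1** The mapping $\mathcal G^*$ is *lower semicontinuous* (lsc) at $(x,p)\in\operatorname{gph}\mathcal G^*$ if $d(p,\mathcal G^*(y))\to0$ as $y\to x$. We consider three exceptional sets:

- $\Sigma$ is the set of $x$ such that $\mathcal G^*$ is not lsc at $(x,p)$ for some $p\in\mathcal G^*(x)$;
- $\Sigma_S\subset\Sigma$ is obtained by counting only those $p=(c,b)$ with $b$ satisfying SCQ;
- $\Sigma_V$ is defined like $\Sigma$, with $\mathcal G_V^*$ in place of $\mathcal G^*$.

Thus $\Sigma$ is the set where $\mathcal G^*$ is not Berge lower semicontinuous. By Proposition 1, $\Sigma_V$ is the set where at least one $f_p$, $p\in V$, is discontinuous.

## 3 A criterion for the lower semicontinuity of $\mathcal G^*$

Optimality excludes feasible descent directions. We show that lower semicontinuity amounts to excluding ascent directions too.

**Definition 2** A vector $e$ is a *common ascent direction* at $(x,(c,b))\in\operatorname{gph}\mathcal G^*$ if, for some open set $U\supset T_b(x)$,
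$$f'(x;e)+\langle c,e\rangle>0\quad\text{and}\quad g_t'(x;e)\ge0\ \text{ for all }t\in U. \tag{2}$$

No constraint qualification is assumed in the next result.

**Theorem 1** *$\mathcal G^*$ is lsc at $(x,(c,b))\in\operatorname{gph}\mathcal G^*$ if and only if there is no common ascent direction at this point.*

*Proof* Assume (2). Take $\delta>0$ such that $f'(x;e)+\langle c,e\rangle>\delta|e|$ and $b_t-g_t(x)\ge\delta$ on the compact set $T\setminus U$. Let $y=x+se$ with $s>0$, and suppose that some $(c',b')\in\mathcal G^*(y)$ lies within distance $\delta$ of $(c,b)$.

For $t\in U$ we have $g_t(x)\le g_t(y)\le b'_t$. For $t\notin U$ we have $g_t(x)\le b_t-\delta\le b_t'$. Hence $x\in\mathcal F(b')$. But
$$f(y)+\langle c',y\rangle-f(x)-\langle c',x\rangle\ge s\big(f'(x;e)+\langle c',e\rangle\big)>0,$$
which contradicts the optimality of $y$. So $d((c,b),\mathcal G^*(x+se))\ge\delta$ for all $s>0$.

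Conversely, suppose that $\mathcal G^*$ is not lsc at the point. There are $\delta>0$ and $y^r\to x$ with $d((c,b),\mathcal G^*(y^r))>2\delta$ and $\|g(y^r)-g(x)\|_\infty\le\delta$. Define
$$U:=\{t\mid b_t-g_t(x)<\delta\},\qquad b^r_t:=g_t(y^r)+(b_t-g_t(x)-\delta)^+ .$$
Then $\|b^r-b\|_\infty\le2\delta$, $y^r\in\mathcal F(b^r)$ and $U\subset T_{b^r}(y^r)$. Consider the convex set
$$Q_r:=c+\partial f(y^r)+\operatorname{cone}\bigcup\nolimits_{t\in U}\partial g_t(y^r).$$
If $w\in Q_r$, Lemma 1 gives $(c-w,b^r)\in\mathcal G^*(y^r)$, and therefore $|w|>2\delta$. By separation, there is a unit vector $e^r$ with $\langle w,e^r\rangle\ge2\delta$ for all $w\in Q_r$. It follows that
$$f'(y^r;e^r)+\langle c,e^r\rangle\ge2\delta,\qquad g_t'(y^r;e^r)\ge0\quad(t\in U).$$
By upper semicontinuity of directional derivatives, any cluster point of $\{e^r\}$ satisfies (2). □

**Corollary 1** *If $f$ and all the $g_t$ are differentiable at $x$, then $x\notin\Sigma_S$.*

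*Proof* Under SCQ, $\nabla f(x)+c$ is a nonpositive combination of active gradients. This is incompatible with (2). □

For countable $T$, Corollary 1 and [14] cover $\Sigma_S$ by countably many d.c. hypersurfaces. For uncountable $T$ this reasoning breaks down, and the inactive indices in (2) become essential.

*Example 1* In $\mathbb R^2$, take $f=0$ and $g_t(x)=|x_1-t|-x_2$ for $t\in[-1,1]$. Every point of the strip $|x_1|\le1$ is a kink of some constraint. Nevertheless, $\Sigma_S$ consists only of the two lines $x_1=\pm1$.

Indeed, let $|x_1|<1$, let the index $t=x_1$ be active, and let $e$ satisfy (2). The indices on both sides of $t$ give $\pm e_1-e_2\ge0$, so $\langle u,e\rangle\ge0$ for every $u\in\partial g_t(x)$. All other constraints are differentiable at $x$, and the proof of Corollary 1 applies. On the other hand, if $x_1=\pm1$, then $(\pm2,1)$ is a common ascent direction for $c=(0,1)$ and $b=g(x)$.

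The next lemma splits $\Sigma$ into countably many pieces. Fix a countable base of $T$. A *test triple* $(U,q,\delta)$ consists of a finite (possibly empty) union $U$ of basic open sets, a vector $q\in\mathbb Q^n$ and a rational $\delta>0$. To it we associate
$$\begin{aligned}
M&:=\{x\mid \text{some }(c,b)\in\mathcal G^*(x)\text{ has }T_b(x)\subset U\text{ and }|c-q|\le\delta\},\\
C(x)&:=\{e\mid f'(x;e)+\langle q,e\rangle>\delta|e|,\ \ g_t'(x;e)\ge0\text{ for all }t\in U\}.
\end{aligned}$$
The set $C(x)$ is invariant under multiplication by positive scalars and does not contain $0$.

**Lemma 2** (i) *For every test triple and every $x\in\mathbb R^n$, the set $x+C(x)$ does not meet $M$.*

(ii) *If $x\in\Sigma$, then $x\in M$ and $C(x)\ne\emptyset$ for some test triple.*

*Proof* (i) Suppose that $y\in x+C(x)$ belongs to $M$, with parameter $(c,b)$. Then $g_t(x)\le g_t(y)\le b_t$ on $U$, and $f(x)+\langle c,x\rangle<f(y)+\langle c,y\rangle$. The constraints indexed by $T\setminus U$ are uniformly slack at $y$. So the points of the segment $[x,y[$ close to $y$ are feasible and better than $y$, a contradiction.

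(ii) Take $(c,b)$, $e$ and an open set as in Theorem 1. As $T_b(x)$ is compact, that open set can be shrunk to a finite union $U$ of basic sets. Choose a rational $\delta>0$ with $f'(x;e)+\langle c,e\rangle>2\delta|e|$, and a rational $q$ with $|c-q|\le\delta$. □

Our examples have $f=0$ and are assembled as follows. Let $\{g_t\mid t\in T_k\}$, $k\in\mathbb N$, be families as in (1). Multiply the $k$th family by a positive number so small that $|g_t|\le1/k$ on $\overline B_k(0)$. Let $T$ be the one-point compactification of the disjoint union of the $T_k$, which is metrizable, and put $g_\infty:=0$. The result is again a family as in (1), which we call the *union* of the given ones. In particular, any sequence of convex functions becomes such a family, with countable $T$.

**Lemma 3** *Let $f=0$. The set $\Sigma$ of the union contains the set $\Sigma$ of each of the given families. The same holds for $\Sigma_S$.*

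*Proof* Positive scaling changes neither set. Let $e$ be a common ascent direction at $(x,(c,b))$ for the $k$th family. Extend $b$ by $b_t:=g_t(x)+1$ for $t\notin T_k$. The extension is continuous, $x$ remains optimal, and the active set is unchanged. Thus $e$ is still a common ascent direction. If the $k$th system has a Slater point $x^0$, the points of $]x,x^0]$ close to $x$ are Slater points of the extended system. □

## 4 The exceptional set under the Slater condition

**Theorem 2** (i) *For every problem (1) and every $V$, the set $\Sigma_V$ is covered by countably many Lipschitz hypersurfaces. Outside them, all the functions $f_p$, $p\in V$, are continuous.*

(ii) *For every problem (1), $\Sigma_S$ is an $F_\sigma$ set covered by countably many Lipschitz hypersurfaces.*

(iii) *Let $n\ge2$. Every $F_\sigma$ subset of $\mathbb R^n$ covered by countably many Lipschitz hypersurfaces equals $\Sigma_S$ for some problem (1) with $f=0$.*

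*Proof* (i) Put $w_t:=g_t(x^0)+\rho$ and $\tilde g_t:=\max\{g_t,w_t\}$. The system $\{\tilde g_t(x)\le b_t,\ t\in T\}$ has feasible set $\mathcal F(b)$ if $b\ge w$, and is inconsistent otherwise. Hence $\mathcal G_V^*$ is exactly the inverse optimal set mapping of the problem with constraints $\tilde g_t$. We apply Lemma 2 to that problem.

Let $x\in\Sigma_V$, and take a test triple with $x\in M$ and some $e\in C(x)$. We claim that $C(x)$ has interior points. Let $L>0$ bound the subgradients of all the $g_t$ at $x$, and consider
$$e'=e+\eta(x-x^0)+z,\qquad \eta>0,\quad |z|\le\eta\rho/L .$$
Fix $t\in U$. If $g_t(x)\le w_t$, then $x$ minimizes $\tilde g_t$, so $\tilde g_t'(x;e')\ge0$. Otherwise $\tilde g_t=g_t$ near $x$, and some $u\in\partial g_t(x)$ has $\langle u,e\rangle\ge0$. Since $\langle u,x-x^0\rangle\ge g_t(x)-g_t(x^0)>\rho$, we get
$$\tilde g_t'(x;e')\ge\langle u,e'\rangle\ge\eta\rho-L|z|\ge0 .$$
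For small $\eta$, the strict inequality in the definition of $C(x)$ also holds at all these $e'$. This proves the claim.

Consequently, $\Sigma_V$ is covered by the countably many sets
$$A=\{x\in M\mid B_\varepsilon(a)\subset C(x)\},$$
indexed by a test triple, a nonzero $a\in\mathbb Q^n$ and a rational $\varepsilon>0$. Let $x,x'\in A$, ordered so that $x'-x=z+sa$ with $z\perp a$ and $s\ge0$. If $|z|<\varepsilon s$, then $x'\in x+C(x)$, against Lemma 2(i). So $s\le|z|/\varepsilon$. Therefore $A$ is the graph of a Lipschitz function on a subset of $a^\perp$, and this function has a Lipschitz extension to $a^\perp$.

(ii) The set $\Sigma_S$ lies in the union of the $\Sigma_V$ over rational $V$, which gives the covering.

Let $P$ be a countable dense set of parameters. For rational $V$, $p\in P$ and rational $\delta>0$ with $\overline B_{3\delta}(p)\subset V$, put
$$Z:=\{x\mid f_p(x)\le\delta,\ \ \limsup\nolimits_{y\to x}f_p(y)\ge2\delta\}.$$
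This set is closed, by Proposition 1 and the upper semicontinuity of an upper limit. We check that $\Sigma_S$ is the union of these sets.

If $x\in Z$, choose $p'\in\mathcal G_V^*(x)$ with $\|p'-p\|<3\delta/2$. If $\mathcal G^*$ were lsc at $(x,p')$, we would have $f_p<3\delta/2$ near $x$. Hence $x\in\Sigma_S$.

Conversely, let $\mathcal G^*$ fail to be lsc at $(x,p')$, with $p'$ satisfying SCQ. Choose rational $V$ and $\delta$ with $\overline B_{4\delta}(p')\subset V$ and $\limsup_{y\to x}d(p',\mathcal G^*(y))\ge3\delta$. Then $x\in Z$ for any $p\in P$ with $\|p-p'\|\le\delta$.

(iii) For the empty set, take a single affine constraint. Otherwise, write the given set as $E=\bigcup_kE_k$, where each $E_k$ is a nonempty compact subset of a Lipschitz hypersurface.

Fix $k$. There are a unit vector $\nu$ and $\kappa\in[0,1[$ with $|\langle s-t,\nu\rangle|\le\kappa|s-t|$ for all $s,t\in E_k$. Choose a unit vector $\xi\perp\nu$, and define
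$$g_t(x):=|x-t|+\langle\kappa\nu+2\xi,\,x\rangle,\qquad t\in T_k:=E_k .$$
For $x\in E_k$, take $b=g(x)$ and $c=(1-\kappa)\nu-2\xi$. Then $x-\xi$ is a Slater point. Moreover, $-c$ is a subgradient at $x$ of the constraint with index $t=x$, so $x$ is optimal.

The vector $\nu$ is a common ascent direction. Indeed, $\langle c,\nu\rangle=1-\kappa>0$, the derivative $g_t'(x;\nu)$ equals $1+\kappa$ for $t=x$, and
$$g_t'(x;\nu)=\frac{\langle x-t,\nu\rangle}{|x-t|}+\kappa\ge0\quad\text{for }t\ne x.$$

By Lemma 3, the union of these families has $E\subset\Sigma_S$. Outside $E$ all its constraints are differentiable, so Corollary 1 gives $\Sigma_S=E$. □

## 5 The exceptional set without constraint qualifications

We begin with what survives when all parameters are counted.

**Theorem 3** (i) *If $T$ is finite, then $\Sigma$ is Lebesgue null.*

(ii) *If $f$ and all the $g_t$ are differentiable, then $\Sigma$ is meager.*

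*Proof* (i) By Alexandrov's theorem [11, Thm. 13.51], at almost every $x$ each $g_t$ is differentiable and $|\nabla g_t(y)-\nabla g_t(x)|=O(|y-x|)$ as $y\to x$ in the domain of $\nabla g_t$. Sorting the points by the constant and the radius in this estimate, we cover almost all of $\mathbb R^n$ by countably many bounded Borel sets on which all the $\nabla g_t$ are Lipschitz.

Fix a test triple and $a\in\mathbb Q^n$. On these sets, let $e_a(x)$ be the projection of $a$ onto the cone $\{e\mid\langle\nabla g_t(x),e\rangle\ge0,\ t\in U\}$. By the KKT condition and Carathéodory's theorem, $e_a(x)$ is the projection of $a$ onto the orthogonal complement of some linearly independent gradients $\nabla g_t(x)$, $t\in I\subset U$. Subdivide according to $I$ and to a positive lower bound on their Gram determinant. This gives countably many Borel pieces on each of which $e_a$ is Lipschitz.

If $e\in C(x)$, then $|e_a(x)-e|\le|a-e|$, so $e_a(x)\in C(x)$ for $a$ close to $e$. By Lemma 2(ii), it therefore suffices to prove that $M\cap B$ is null whenever $B$ is a bounded Borel set carrying an $L$-Lipschitz field $e(x)\in C(x)$.

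Given $\varepsilon>0$, take a compact $K\subset B$ and an open $O\supset B$ with $\operatorname{meas}(O\setminus K)<\varepsilon$. For small $s>0$, the set $K_s:=\{x+se(x)\mid x\in K\}$ lies in $O$ and has measure at least $(1-sL)^n\operatorname{meas}K$. By Lemma 2(i), $M\cap B\subset O\setminus K_s$. Letting $s\to0$, we see that $M\cap B$ has outer measure at most $\varepsilon$.

(ii) For a test triple and $j\in\mathbb N$, put
$$D(y):=\{e\in\overline B_1(0)\mid\langle\nabla f(y)+q,e\rangle\ge\delta|e|+1/j,\ \ \langle\nabla g_t(y),e\rangle\ge0\ (t\in U)\}\subset C(y).$$
The mapping $D$ has compact convex values and a closed graph, so $Y:=\{y\mid D(y)\ne\emptyset\}$ is closed. By Lemma 2(ii), the countably many sets $M\cap Y$ cover $\Sigma$.

If $\overline B_s(x)\subset Y$ with $s>0$, Kakutani's theorem gives a point $y\in x-sD(y)$. Then $x\in y+C(y)$, and so $x\notin M$. Thus $M\cap Y$ lies in the boundary of $Y$, which is nowhere dense. □

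Neither hypothesis can be dropped, and the conclusion of (i) does not hold under the hypothesis of (ii).

**Theorem 4** *Let $n\ge2$.*

(i) *There is a problem (1) with $f=0$, countable $T$ and $C^\infty$ functions $g_t$ for which $\mathbb R^n\setminus\Sigma$ is Lebesgue null, although $\Sigma_S=\emptyset$.*

(ii) *There is a problem (1) with $f=0$ and countable $T$ for which $\mathbb R^n\setminus\Sigma$ is both Lebesgue null and meager.*

The main step is a planar construction. A *cell* is a trapezoid
$$S=\{x\in\mathbb R^2\mid\alpha\le x_1\le\beta,\ \ \ell_0(x_1)\le x_2\le\ell_1(x_1)\},$$
where $\alpha<\beta$ and $\ell_0,\ell_1$ are affine functions with $\ell_0<\ell_1$ on $[\alpha,\beta]$. Its *length* is $\beta-\alpha$, and we write $\beta_S:=\beta$. Its *lines* are the graphs of $\ell_\lambda:=(1-\lambda)\ell_0+\lambda\ell_1$, $\lambda\in[0,1]$. Exactly one of them passes through each $x\in S$, and we put $v_S(x):=(1,\text{slope of that line})$. The field $v_S$ is continuous.

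**Lemma 4** *Given a cell $S$, $\gamma\in\,]0,1[$ and $\varepsilon>0$, there are finitely many pairwise disjoint cells in $S$, called its children, with the following properties.*

(a) *Each has $1-\gamma$ times the length of $S$, and their total area is $(1-\gamma^2)^2\operatorname{meas}S$.*

(b) *$|v_{S'}-v_S|\le\varepsilon$ on each child $S'$.*

(c) *For each child $S'$ there is a convex $\psi:\mathbb R^2\to\mathbb R$ that vanishes on $S'$ and satisfies $\psi(x)>0$ and $\psi'(x;v_{S''}(x))<0$ at each point $x$ of every other child $S''$.*

*Proof* Let $\ell_{\lambda,\mu}$ be the affine function that agrees with $\ell_\lambda$ at $\alpha$ and with $\ell_\mu$ at $\beta$. Put $\eta:=\gamma^2$, take $N\in\mathbb N$, and consider the following segments of pairs $(\lambda,\mu)$, for $j=0,\dots,N-1$:
$$I_j:=\Big\{\tfrac jN\Big\}\times\Big[\tfrac jN,\tfrac{j+1-\eta}N\Big],\qquad J_j:=\Big[\tfrac{j+\eta/2}N,\tfrac{j+1-\eta/2}N\Big]\times\Big\{\tfrac{j+1-\eta/2}N\Big\}.$$
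In the list $I_0,J_0,I_1,J_1,\dots$, every point of a segment is strictly smaller, in both coordinates, than every point of a later one. So the corresponding functions $\ell_{\lambda,\mu}$ are strictly ordered on $[\alpha,\beta]$.

Over $[\alpha,\beta]$, the lines given by $I_j$ sweep a triangle with apex on $x_1=\alpha$. Those given by $J_j$ sweep a triangle with apex on $x_1=\beta$. These $2N$ triangles are disjoint, lie in $S$, and have total area $(1-\eta)\operatorname{meas}S$.

From each triangle remove the points whose first coordinate differs from that of the apex by less than $\gamma(\beta-\alpha)$. This removes the fraction $\gamma^2$ of its area and leaves a cell, whose lines are the $\ell_{\lambda,\mu}$ of the corresponding segment. These cells are the children, and (a) holds.

A point of $S$ on $\ell_{\lambda,\mu}$ lies on some $\ell_\sigma$ with $\sigma$ between $\lambda$ and $\mu$. Since $|\lambda-\mu|\le1/N$, the two slopes differ by $O(1/N)$, uniformly. This gives (b) for large $N$.

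For (c), let $\ell^-$ and $\ell^+$ be the lowest and the highest line of $S'$. With $\tau>0$ and $m\in\mathbb N$ to be chosen, define
$$\psi(x):=\frac{\big[(x_2-\ell^+(x_1))^+\big]^{m+1}+\big[(\ell^-(x_1)-x_2)^+\big]^{m+1}}{(x_1-\alpha+\tau)^m},\qquad x_1>\alpha-\tau .$$
Each summand is the perspective of a convex power composed with an affine map. Hence $\psi$ is convex and $C^1$. It vanishes on $S'$ and is positive on the other children.

Let $\ell$ be a line of a later child, and write $\ell(x_1)-\ell^+(x_1)=a+su$ with $u:=x_1-\alpha+\tau$. The slopes $s$ of all such lines are bounded, and the differences $\ell(\alpha)-\ell^+(\alpha)$ are bounded away from zero. So for small $\tau$, the numbers $a$ have a positive lower bound. Along $\ell$, over $[\alpha,\beta]$, we have $a+su>0$ and $\psi=(a+su)^{m+1}u^{-m}$. The logarithmic derivative is
$$\frac{su-ma}{u(a+su)},$$
which is negative for all these lines once $m$ is large. Earlier children are treated symmetrically.

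Finally, replace $\psi$ by the supremum of its tangent planes at the points of a compact neighborhood of $S$ in the half-plane $x_1>\alpha-\tau$. This function is finite and convex on $\mathbb R^2$ and agrees with $\psi$ near $S$. □

**Proposition 2** *There is a problem (1) in $\mathbb R^2$, with $f=0$, countable $T$ and $C^\infty$ constraints, for which $\Sigma$ contains a compact set of area $1/4$.*

*Proof* Let $K$ be a compact set and $v$ a continuous field on it. Call a convex function $h$ *admissible* for $(K,v)$ if
$$h'(x;v(x))<0\quad\text{for every }x\in K\text{ with }h(x)\ge0 .$$
By compactness and upper semicontinuity, there is then an $\varepsilon>0$ such that $h$ is admissible for every $(\tilde K,\tilde v)$ with $\tilde K\subset K$ and $|\tilde v-v|\le\varepsilon$ on $\tilde K$. We call $\varepsilon$ a *tolerance* of $h$.

*Step 1* We construct generations $k=0,1,\dots$, each consisting of finitely many disjoint cells. Let $E_k$ be their union and $v_k$ the field equal to $v_S$ on each of them. Each cell $S$ of generation $k$ will carry a convex function $h_S$, admissible for $(E_k,v_k)$, such that
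$$h_S<0\text{ on }S,\qquad h_S>0\text{ on }E_k\setminus S,\qquad h_S(x)\ge x_1-\beta_S-2^{-k}\text{ on }\mathbb R^2. \tag{3}$$
Start with $S=[0,1]^2$ and $h_S(x)=x_1-2$.

Given generation $k$, choose a common tolerance $\varepsilon_k$ of its functions, with $\varepsilon_k\le\varepsilon_{k-1}/2$ if $k\ge1$. Apply Lemma 4 to each cell, with $\gamma=1/(k+2)$ and $\varepsilon=\varepsilon_k/2$. The children form generation $k+1$.

For a child $S'$ of $S$, take $\psi$ from Lemma 4(c) and a number $\kappa>0$ smaller than the minimum of $\psi$ on the other children of $S$. Define
$$h_{S'}(x):=\max\big\{A_1h_S(x),\ \ A_2(\psi(x)-\kappa),\ \ x_1-\beta_{S'}-2^{-k-1}\big\}.$$
First choose $A_2>0$ so that the second term exceeds the third on the other children of $S$. Then choose $A_1>0$ so that the first term exceeds both others on $E_k\setminus S$.

All three terms are negative on $S'$. Near a point of another child of $S$, $h_{S'}$ equals the second term, because $h_S<0$ there. Near a point of $E_{k+1}\setminus S$, it equals the first term. In both cases that term is positive and has a negative derivative in the direction $v_{k+1}$. So $h_{S'}$ is admissible for $(E_{k+1},v_{k+1})$ and satisfies (3).

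*Step 2* The cells of generation $k$ have length $\prod_{i=2}^{k+1}(1-1/i)=1/(k+1)$. The compact set $E:=\bigcap_kE_k$ has area
$$\prod_{i\ge2}(1-1/i^2)^2=\frac14 .$$
On $E$, the fields $v_k$ converge uniformly to a continuous field $v$ with first component $1$, and $|v-v_k|\le\varepsilon_k$. Hence every $h_S$ is admissible for $(E,v)$.

*Step 3* We smooth these functions. Fix $S$. There is an $r>0$ such that, for each $x\in E$, either $h_S<0$ on $\overline B_r(x)$ or $h_S'(\cdot\,;v(x))<0$ on $\overline B_r(x)$. Otherwise, letting $r\to0$ would produce a point of $E$ violating admissibility.

Let $\hat h_S$ be the convolution of $h_S$ with an even $C^\infty$ probability density supported in $B_r(0)$. It is convex, smooth and admissible for $(E,v)$. It satisfies $\hat h_S\ge h_S$ by Jensen's inequality, and it is negative on $S$ if $r$ is small.

Let $\theta$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes exactly on $]-\infty,0]$, and put $g_S:=\theta\circ\hat h_S$. Then $g_S$ is convex and smooth, $g_S=0$ on $S$, and
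$$\langle\nabla g_S(x),v(x)\rangle\le0\quad\text{for all }x\in E. \tag{4}$$
We take as constraints the union, in the sense of Sect. 3, of the countably many functions $g_S$.

*Step 4* Let $x\in E$, $b=g(x)$ and $c=(-1,0)$. Take $z\in\mathcal F(b)$, and let $S$ be the cell of generation $k$ containing $x$. Then $g_S(z)\le g_S(x)=0$, so $h_S(z)\le0$. By (3),
$$z_1\le\beta_S+2^{-k}\le x_1+\frac1{k+1}+2^{-k}.$$
Letting $k\to\infty$ gives $z_1\le x_1$, so $x\in\mathcal F^*(c,b)$. By (4) and the equality $\langle c,-v(x)\rangle=1$, the vector $-v(x)$ is a common ascent direction. Theorem 1 yields $x\in\Sigma$. □

**Proposition 3** *For $n\ge2$ there is a problem (1), with $f=0$ and countable $T$, for which $\Sigma$ contains a dense $G_\delta$ subset of $\mathbb R^n$.*

*Proof* Let $\mathcal E$ be the set of convex $1$-Lipschitz functions on $\mathbb R^n$ that have a subgradient of norm one at every point. It is nonempty, closed under finite maxima, and completely metrizable under locally uniform convergence. For $k\in\mathbb N$, the set
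$$O_k:=\{(G,x)\in\mathcal E\times\mathbb R^n\mid G(z)+|z-x|>G(x)\text{ whenever }|z-x|=1/k\}$$
is open.

For fixed $x$, its section is dense in $\mathcal E$. To see this, let $G\in\mathcal E$, take a unit vector $u\in\partial G(x)$ and another unit vector $u'\neq u$, and put
$$\tilde G:=\max\{G,\ G(x)+\langle u',\cdot-x\rangle\}.$$
Then $\tilde G\in\mathcal E$ and $0\le\tilde G-G\le|u-u'|\,|\cdot-x|$. Since $u$ and $u'$ are distinct subgradients of $\tilde G$ at $x$, we have $(\tilde G,x)\in O_k$. Now let $u'\to u$.

By Baire's theorem, some $G\in\mathcal E$ satisfies $(G,x)\in O_k$ for all $k$ and all $x\in\mathbb Q^n$. Hence $R:=\{x\mid(G,x)\in O_k\text{ for all }k\}$ is a dense $G_\delta$ set. Take as constraints the union of the functions $G-\langle u_j,\cdot\rangle$, where $\{u_j\}$ is dense in the unit sphere.

For $b=g(x)$, the feasible set is the convex set $\{z\mid G(z)+|z-x|\le G(x)\}$. If $x\in R$, it reduces to $\{x\}$, so $x$ is optimal for every $c$. Choose $c=e$, a unit subgradient of $G$ at $x$. Then $\langle c,e\rangle=1$ and $G'(x;e)-\langle u_j,e\rangle\ge0$ for all $j$. By Theorem 1, $x\in\Sigma$. □

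*Proof of Theorem 4* The rational translates of a set of positive area cover almost all of the plane. Take the union of the corresponding translates of the family in Proposition 2, and let its functions ignore the variables $x_3,\dots,x_n$. Lemma 3 and Corollary 1 give (i). For (ii), add the family of Proposition 3 to this union. □

*Remark 1* We have not determined whether $\Sigma$ can be the whole space.

## 6 Regularity modulus of $\mathcal G^*$

Assume that $\mathcal G^*$ is metrically regular at $(\bar x,\bar p)\in\operatorname{gph}\mathcal G^*$, and take $V$ with $\bar p$ in its interior. Then $\mathcal F^*(p)=\{x(p)\}$ near $\bar p$. The regularity moduli of $\mathcal G^*$ and $\mathcal G_V^*$ both equal the Lipschitz modulus of $x(\cdot)$ at $\bar p$ [2, Props. 1 and 3, and (4)].

Write $|\nabla\varphi|(z):=\limsup_{y\to z}(\varphi(z)-\varphi(y))^+/\|z-y\|$ for the strong slope, $\widehat\partial$ for the regular subdifferential, and $d_*$ for the distance in the dual norm. The first two equalities in [2, Thm. 3] assert that
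$$\operatorname{reg}\mathcal G^*(\bar x\mid\bar p)=\limsup_{\substack{(z,p)\to(\bar x,\bar p)\\ f_p(z)>0}}\frac1{|\nabla f_p|(z)}=\limsup_{\substack{(z,p)\to(\bar x,\bar p)\\ f_p(z)>0}}\frac1{d_*(0,\widehat\partial f_p(z))}. \tag{5}$$
Metric regularity alone does not imply (5).

*Example 2* Take the problem of [2, Example 2] in the Euclidean plane: $f=0$, the single constraint $|x_1|-x_2\le b$, $\bar x=0$ and $\bar p=((0,1),0)$. Here $x(c,b)=(0,-b)$ near $\bar p$, so the modulus is $1$.

A point $z$ with $z_1>0$ is optimal only for vectors $c$ on the ray generated by $(-1,1)$. Thus $f_{\bar p}(z)=1/\sqrt2$ for all such $z$ close to $0$. At these points the strong slope vanishes and $\widehat\partial f_{\bar p}(z)=\{0\}$. Both upper limits in (5) are therefore $+\infty$.

The difficulty is that $f_p(z)$ need not tend to zero in (5). Once it does, the usual slope argument (see [6]) applies.

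**Corollary 2** *Under the assumptions of this section, (5) holds if there is no common ascent direction at $(\bar x,\bar p)$. In particular, for each problem (1) there are countably many Lipschitz hypersurfaces such that (5) holds at every point of metric regularity with $\bar x$ outside them.*

*Proof* For a lower semicontinuous $\varphi$, the functions $|\nabla\varphi|$ and $d_*(0,\widehat\partial\varphi)$ have the same infimum over any open set [6, Prop. 3, p. 546]. Applying this to $f_p$ on the sets $B_\varepsilon(\bar x)\cap\{f_p>0\}$ shows that the two upper limits in (5) have a common value $\Lambda$.

Let $\kappa>\Lambda$, and suppose that $\|x-x(p)\|>\kappa f_p(x)$ for pairs $(x,p)$ arbitrarily close to $(\bar x,\bar p)$. Ekeland's principle gives points $z$ with $\|z-x\|\le\kappa f_p(x)<\|x-x(p)\|$ and $|\nabla f_p|(z)\le1/\kappa$. Then $z\ne x(p)$, so $f_p(z)>0$, and these $z$ approach $\bar x$. This contradicts $\kappa>\Lambda$. Hence the modulus is at most $\Lambda$.

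Now let $\kappa$ exceed the modulus, so that $x(\cdot)$ is $\kappa$-Lipschitz on a ball $B\subset V$ centered at $\bar p$. By Theorem 1,
$$f_p(z)\le f_{\bar p}(z)+\|p-\bar p\|\to0\quad\text{as }(z,p)\to(\bar x,\bar p).$$
So, for $(z,p)$ close to $(\bar x,\bar p)$ with $f_p(z)>0$, and for small $\eta>0$, there is $p'\in\mathcal G^*(z)\cap B$ with $\|p'-p\|<f_p(z)+\eta^2$.

Let $p''$ be the point of $[p',p]$ at distance $\eta$ from $p'$, and put $y:=x(p'')$. Then $\|y-z\|\le\kappa\eta$ and $f_p(y)<f_p(z)-\eta+\eta^2$. Letting $\eta\to0$ gives $|\nabla f_p|(z)\ge1/\kappa$, and so $\Lambda\le\kappa$.

The last assertion follows from Theorem 2(ii), since $\bar p$ satisfies SCQ. □
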